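# Finite Determinacy of Stability and Sensitivity in Smooth Extremal Problems under Continuous Remainders

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study finite-dimensional extremal problems with equality and inequality constraints whose data are infinitely differentiable in the unknown and in a parameter. No regularity, analyticity or genericity is assumed. We prove that if a solution stays stable whenever a continuous remainder vanishing to infinite order is added to the data, then a single Taylor polynomial already guarantees stability, with a Hölder estimate. In this case the worst displacement of the solution over all such remainders has an asymptotic Puiseux expansion. Hence the best guaranteed Hölder exponent, when finite, is rational and is attained. For equality constraints with a perturbed right-hand side, Hölder solvability along almost every ray is equivalent to the existence of a regular $\lambda$-truncation after a parameter-dependent transformation. Along almost every ray on which solutions obey a Hölder estimate, the optimal value has a Puiseux expansion.

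*Keywords*: extremal problems with constraints, abnormal point, stability, finite determinacy, index of sensitivity, $\lambda$-truncation

## 1. INTRODUCTION

When the constraints of an extremal problem degenerate at a solution, first derivatives no longer tell whether the solution survives a small change of parameters, or how far it moves. The usual remedy is to replace the data by a polynomial truncation and to impose a condition under which the remainder cannot matter. Such conditions involve finitely many derivatives and yield Hölder estimates. It is natural to ask whether anything is lost in this way. Can the full Taylor series guarantee stability although no finite part of it does? Can it guarantee convergence of solutions without a power rate?

Sensitivity theory under constraint qualifications is presented in [2], and abnormal problems are treated by second-order methods in [3]. Arutyunov, Zhukovskiy and Tsarkov [1] proved stability when the constraints have a $\lambda$-truncation with a regular direction and a continuous remainder. Their proof rests on [4]; related sufficient conditions appear in [5–7]. For semialgebraic mappings, openness implies a Hölder estimate [8], and the constraints occurring in generic families with at most four parameters are classified in [9]. Classical determinacy theory [10, 11] concerns the topological or differential type of a germ. Its criteria require the constraints to be regular at all nearby feasible points other than the given one.

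We answer both questions in the negative for the problem

$$f(x,\sigma)\to\min,\qquad F(x,\sigma)=0,\qquad \varphi_i(x,\sigma)\le 0\ \ (i\in I),\qquad |x|\le R,\tag{1}$$

with arbitrary finite-dimensional $C^\infty$ data and, as in [1], continuous remainders. Section 3 contains the finite determinacy theorem and a necessary and sufficient condition (Theorem 1). In Section 4 we show that, for equations $h(x)=\sigma$, it suffices to test remainders independent of $\sigma$ (Theorem 2). In Section 5 we obtain the exact worst-case asymptotics of the solutions under the conditions of Theorem 1 (Theorem 3). Section 6 gives, for equations $h(x)=\sigma$ and almost every ray of parameters, a converse to the $\lambda$-truncation test and an expansion of the optimal value (Theorem 4).

The results give no bound for the order of the required Taylor polynomial. We also leave open the analogue of Theorem 1 in which all remainders are required to be $C^\infty$.

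## 2. PRELIMINARIES

Let $x\in\mathbb R^n$ and $\sigma\in\mathbb R^l$, let $F$ take values in $\mathbb R^m$, and let $I$ be finite. The data $\Phi=(f,F,\varphi)$ are of class $C^\infty$ near the origin, with $f(0,0)=0$, $F(0,0)=0$ and $\varphi_i(0,0)\le0$. Put $w=\max_i\varphi_i$, and $w\equiv-1$ if $I$ is empty. The case $m=0$ is allowed, with $S^{-1}=\varnothing$. Norms are Euclidean, and $B_r$ is the closed ball of radius $r$ about zero. A *bump* at a point is a continuous function with values in $[0,1]$ that equals $1$ at this point.

A function of $z$ is called *flat* if it is $O(|z|^N)$ as $z\to0$ for every $N$. Nothing is required of its derivatives. For $N\ge1$, let $\mathcal E_N$ be the class of continuous data $\widetilde\Phi$, defined near the origin, such that

$$\widetilde\Phi(x,\sigma)-\Phi(x,\sigma)=O\big((|x|+|\sigma|)^N\big).$$

Put $\mathcal E_\infty=\bigcap_N\mathcal E_N$. The class $\mathcal E_N$ depends only on the Taylor polynomial of $\Phi$ of degree $N-1$, and $\mathcal E_\infty$ depends only on its Taylor series.

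**Definition 1.** Zero is a *stable solution* for $\widetilde\Phi$ if, for some $R>0$, problem (1) with the data $\widetilde\Phi$ has feasible points for all small $\sigma$, and

$$\mu(s):=\sup\{|x|:\ x\text{ solves this problem for some }|\sigma|\le s\}\to0\quad\text{as }s\to0.$$

In particular, zero is then the only solution for $\sigma=0$. Decreasing $R$ affects neither stability nor the values of $\mu$ for small $s$.

For a compact set $X\subset\mathbb R^n$ and a continuous mapping $G:X\to\mathbb R^m$, let $\rho(G,X)$ be the uniform distance from $G$ to the set of continuous mappings without zeros on $X$. We put $\rho(G,\varnothing)=0$. The next statement is a version of the extendability criterion of Franek and Krčál [12, Lemma 3.3].

**Lemma 1.** *Let $\varepsilon>0$. Then $\rho(G,X)<\varepsilon$ if and only if $G/|G|$ extends from $A=\{x\in X:|G(x)|\ge\varepsilon\}$ to a continuous mapping $u:X\to S^{m-1}$.*

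**Proof of Lemma 1.** Let $G_1$ have no zeros and $|G_1-G|\le\delta<\varepsilon$. Take a continuous $\chi:X\to[0,1]$ that vanishes where $|G|\le\delta$ and equals $1$ on $A$. Then $(1-\chi)G_1+\chi G$ has no zeros, and its normalization is the required extension.

Conversely, an extension $u$ satisfies $\langle u,G\rangle>-\varepsilon$ on $X$. By compactness, $\langle u,G\rangle>-\delta$ for some $\delta\in(0,\varepsilon)$, and $G+\delta u$ has no zeros. ∎

We will use Hardt's theorem [13; 14, Chapter 9]. Given a continuous semialgebraic mapping and finitely many semialgebraic subsets of its domain, the target splits into finitely many semialgebraic cells over each of which the mapping is semialgebraically a product, compatibly with these subsets.

## 3. FINITE DETERMINACY OF STABILITY

Put $X(t,\sigma,\varepsilon)=\{x\in B_t:w(x,\sigma)\le-\varepsilon\}$.

**Theorem 1.** *For $C^\infty$ data $\Phi$, the following assertions are equivalent.*

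(a) *Zero is a stable solution for every $\widetilde\Phi\in\mathcal E_\infty$.*

(b) *There exists $N$ such that zero is a stable solution for every $\widetilde\Phi\in\mathcal E_N$.*

(c) *There exist $N$ and $\beta>0$ such that, for every $\widetilde\Phi\in\mathcal E_N$, zero is a stable solution and $\mu(s)\le s^\beta$ for all small $s$.*

(d) *There exist positive integers $p,k,\nu$ such that*

$$\max\{f(x,0),\,|F(x,0)|,\,w(x,0)\}\ge|x|^p\quad\textit{for all small }x,\tag{2}$$

$$\rho\big(F(\cdot,\sigma),X(t,\sigma,t^\nu)\big)\ge t^\nu\quad\textit{for all small }t>0\textit{ and all }|\sigma|=t^k.\tag{3}$$

The difficulty lies in deducing (3) from (a). If (3) fails, small remainders remove the feasible points from a sequence of shrinking balls. This only makes the convergence slow. To destroy stability, one must remove them from a fixed ball, on which the Taylor series does not control the data. The next lemma lets us copy the behavior of the constraints from a small ball to a larger one. Write $h=F(\cdot,0)$ and $w_0=w(\cdot,0)$.

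**Lemma 2.** *For every positive integer $k$ there exists $r_k>0$ with the following property. For every $a\in(0,r_k)$ there is a continuous mapping $\Psi:B_{r_k}\to B_{r_k}$ such that*

1) $\min\{|x|,a\}\le|\Psi(x)|\le|x|$ *and* $|h(\Psi(x))-h(x)|\le8|x|^k$;

2) $\Psi(x)=x$ *if* $|x|\le a$ *or* $|h(x)|\ge4|x|^k$;

3) $|h(\Psi(x))|\ge a^k$ *if* $|\Psi(x)|>a$;

4) $w_0(\Psi(x))\le-|\Psi(x)|^k$ *if* $w_0(x)\le-3|x|^k$.

**Proof of Lemma 2.** Let $P$ be the Taylor polynomial of $h$ of degree $k$. Let $Q$ be the maximum of the corresponding polynomials of the functions $\varphi_i(\cdot,0)$, with $Q\equiv-1$ if $I$ is empty. For small $r=r_k$ we have $|h-P|\le|x|^k$ and $|w_0-Q|\le|x|^k$ on $B_r$. Consider the semialgebraic sets

$$W_1=\{Q\le-2|x|^k\},\qquad W_2=\{|P|\le2|x|^k\},\qquad W_3=\{|P|\le3|x|^k\}.$$

Apply Hardt's theorem to $x\mapsto|x|$. After decreasing $r$, we get a homeomorphism $\Theta:(0,r]\times\partial B_r\to B_r\setminus\{0\}$ such that $|\Theta(t,y)|=t$ and the membership of $\Theta(t,y)$ in each $W_i$ is independent of $t$.

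Put $\Psi(x)=x$ on $B_a$. For $x=\Theta(t,y)$ with $t\ge a$, put

$$\Psi(x)=\Theta\big(a+\chi(x)(t-a),\,y\big),\qquad \chi(x)=\min\big\{1,\max\{0,\ |P(x)|/|x|^k-2\}\big\}.$$

This mapping is continuous, and the bounds for $|\Psi(x)|$ are clear. If $|h(x)|\ge4|x|^k$, then $\chi(x)=1$, which gives 2). If $\Psi(x)\ne x$, then both points lie in $W_3$, so $|h|\le4|x|^k$ at both of them. This gives 1). If $|\Psi(x)|>a$, then $\chi(x)>0$, so neither $x$ nor $\Psi(x)$ lies in $W_2$. This gives 3). Finally, the hypothesis of 4) puts $x$, and hence $\Psi(x)$, in $W_1$. ∎

**Proof of Theorem 1.** The implications (c) ⇒ (b) ⇒ (a) are obvious.

*Step 1:* (d) *implies* (c). Take $N>\max\{p,\nu\}$ and $\widetilde\Phi\in\mathcal E_N$. For small $\sigma$ put $t=|\sigma|^{1/k}$. If $t>0$, the remainders are smaller than $t^\nu$ on $B_t$. By (3), $\widetilde F(\cdot,\sigma)$ has a zero in $X(t,\sigma,t^\nu)$, and this zero is feasible. If $t=0$, the origin is feasible. Thus the optimal value does not exceed a constant multiple of $t$.

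At any solution $x$, each of the three quantities in (2) is therefore at most $C(t+|x|^N)$, where $C$ does not depend on small $R$. Choose $R$ with $CR^{N-p}\le1/2$. Then $|x|^p\le2Ct$, and (c) holds for every $\beta<1/(kp)$.

*Step 2:* (a) *implies* (2). Otherwise there are small points $x_j\ne0$ with $|x_{j+1}|<|x_j|/4$ at which the maximum in (2) is less than $|x_j|^j$. Take bumps $\theta_j$ at $x_j$ supported in the disjoint balls $|x-x_j|\le|x_j|/2$. Subtract $\sum_j\theta_j(x)F(x_j,0)$ from $F$, and subtract $\sum_j\theta_j(x)|x_j|^j$ from $f$ and from all $\varphi_i$. These remainders are continuous and flat. For $\sigma=0$, the points $x_j$ become feasible and have negative objective values. This contradicts (a).

*Step 3: an infinite composition.* Suppose that (3) fails for all $k,\nu$. We construct data in $\mathcal E_\infty$ for which zero is not stable.

Let $L\ge1$ be a Lipschitz constant of $F$ and $w$ near the origin. We can choose a strictly decreasing sequence of small numbers $t_j\to0$, with $t_j\le\min\{r_{2j+2},1/(100L)\}$, and parameters $\sigma_j$ such that

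$$s_j:=|\sigma_j|=t_j^{2j+1},\qquad \rho\big(F(\cdot,\sigma_j),X_j\big)<\varepsilon_j.\tag{4}$$

Here $\varepsilon_j=s_j^{j+1}$, $X_j=X(t_j,\sigma_j,\varepsilon_j)$ and $j\ge1$. Put

$$B=B_{t_1},\qquad A_j=\{x\in B:|h(x)|\ge t_j^{2j}\}.$$

The sets $A_j$ increase with $j$. We will also use the inequality

$$t_j^{2j}-Ls_j>\varepsilon_j.\tag{5}$$

Let $\Psi_j$ be the mapping from Lemma 2 with $k=2j+2$ and $a=t_{j+1}$, restricted to $B_{t_j}$. By 2), it is the identity on $A_j\cap B_{t_j}$. Extend it to $A_j$ by the identity. By 3), it maps $B_{t_j}\cup A_j$ continuously into $B_{t_{j+1}}\cup A_{j+1}$. Hence we may define on $B$

$$\Pi_1=\mathrm{id},\qquad \Pi_{j+1}=\Psi_j\circ\Pi_j,\qquad h_j=h\circ\Pi_j.$$

Then $\Pi_j(B)\subset B_{t_j}\cup A_j$, $|\Pi_j(x)|\le|x|$, and $\Pi_j$ is the identity on $B_{t_j}$.

By 1), $|h_{j+1}(x)-h_j(x)|\le8\min\{|x|,t_j\}^{2j+2}$. So $h_j$ converges uniformly to a continuous mapping $h_\infty$, and

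$$|h_i(x)-h_j(x)|\le9\min\{|x|,t_j\}^{2j+2},\qquad j\le i\le\infty.\tag{6}$$

Since $h_1=\dots=h_j=h$ on $B_{t_j}$, the function $\sup_{i\le\infty}|h_i-h|$ is flat.

*Step 4: the remainder in the equalities.* By (4), Lemma 1 provides an extension $u_j$ on $X_j$ for $G=F(\cdot,\sigma_j)$ and $\varepsilon=\varepsilon_j$. Define $H_j$ on $X_j\cup A_j$ by

$$H_j=\varepsilon_ju_j-F(\cdot,\sigma_j)\ \text{ where }|F(\cdot,\sigma_j)|\le\varepsilon_j,\qquad H_j=0\ \text{ elsewhere}.$$

By (5), the first case does not occur on $A_j$. Thus $H_j$ is well defined and continuous, $|H_j|\le2\varepsilon_j$, and $F(\cdot,\sigma_j)+H_j$ has no zeros on $X_j\cup A_j$. Extend $H_j$ continuously to $B$ with the same bound, and put

$$G_j(x)=F(\Pi_j(x),\sigma_j)+H_j(\Pi_j(x)),\qquad \Delta_j=G_j-F(\cdot,\sigma_j),\qquad \Delta_\infty=h_\infty-h.$$

Considering $|x|\le t_j$ and $|x|>t_j$ separately, we obtain

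$$|\Delta_j(x)-(h_j(x)-h(x))|\le2s_j^{j+1}+2L\min\{|x|,t_j\}^{2j+1}.\tag{7}$$

In particular, $\Delta_j\to\Delta_\infty$ uniformly.

Take bumps $\theta_j$ at $\sigma_j$ supported in the disjoint balls $|\sigma-\sigma_j|\le s_j/2$, and set

$$\widetilde F(x,\sigma)=F(x,\sigma)+\Delta_\infty(x)+\sum_j\theta_j(\sigma)\big(\Delta_j(x)-\Delta_\infty(x)\big).$$

This mapping is continuous, and $\widetilde F(\cdot,\sigma_j)=G_j$. On the support of $\theta_j$ we have $s_j\le2|\sigma|$, and only large $j$ occur for small $\sigma$. Hence (6) and (7) show that $\widetilde F-F$ is flat.

*Step 5: the remainder in the inequalities.* Choose a continuous flat function $\omega\ge0$ on $[0,t_1]$ such that $\omega(r)\ge4r^{2i+2}$ on $(t_{i+1},t_i]$ and $\omega(s_i)\ge\varepsilon_i$ for all $i$. This is possible because the prescribed lower bounds are bounded and flat. We claim that

$$G_j(x)=0\quad\Longrightarrow\quad w(x,\sigma_j)+\omega(|x|)+\omega(s_j)>0.\tag{8}$$

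Let $G_j(x)=0$, and put $y_q=\Pi_q(x)$. Then $y_j\notin X_j\cup A_j$. If $|x|\le t_j$, then $x=y_j\notin X_j$, so $w(x,\sigma_j)>-\varepsilon_j$ and (8) holds.

Now let $t_{i+1}<|x|\le t_i$ with $i<j$. The points of $A_q$ are fixed by $\Psi_q,\Psi_{q+1},\dots$, so $y_q\notin A_q$ for all $q\le j$. Therefore $y_q\in B_{t_q}$, and 1) gives $|y_q|=t_q$ for $i<q\le j$. Also $y_i=x$. Suppose that $w_0(x)\le-3|x|^{2i+2}$. Since $t_q^{2q}\ge3t_q^{2q+2}$, repeated use of 4) yields

$$w_0(y_q)\le-t_q^{2q},\qquad i<q\le j.$$

By (5), this puts $y_j$ in $X_j$, which is false. Consequently

$$w(x,\sigma_j)>-3|x|^{2i+2}-Ls_j\ge-4|x|^{2i+2},$$

and (8) is proved.

Put $\widetilde\varphi_i=\varphi_i+\omega(|x|)+\omega(|\sigma|)$. The data $(f,\widetilde F,\widetilde\varphi)$ belong to $\mathcal E_\infty$. By (8), they have no feasible point in $B$ for $\sigma=\sigma_j$. (If $I$ is empty, the lower bounds just obtained are impossible for $w\equiv-1$, so $G_j$ has no zeros at all.) This contradicts (a). ∎

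*Remark 1.* It suffices to test Lipschitz data in (a). In Step 2 one can take bumps with Lipschitz constants $2/|x_j|$. For Steps 4 and 5, shrink $B$ if necessary and take a flat Lipschitz function $e(x,\sigma)$ that exceeds both remainders off the origin. For example, add a smooth flat function, positive off the origin, to their least $1$-Lipschitz majorant. For large $j$, approximate $G_j$ by a polynomial mapping $Q_j$ such that $|Q_j-F|<e$ at $\sigma=\sigma_j$, and $Q_j\ne0$ wherever $w+e\le0$ at $\sigma=\sigma_j$. The constraints

$$\max\{0,1-e/|F|\}\,F+\sum_j\eta_j\theta_j(\sigma)Q_j(x)=0,\qquad \varphi_i+e\le0$$

are inconsistent at $\sigma_j$ for any $\eta_j>0$, because $\langle Q_j,F\rangle>0$ where $|F|>e$. For smooth $\theta_j$ and small enough $\eta_j$, their remainders are flat and Lipschitz.

## 4. PERTURBATIONS OF THE RIGHT-HAND SIDE

In this section $I$ is empty and $F(x,\sigma)=h(x)-\sigma$. A mapping is *open at zero* if it takes every neighborhood of zero onto a neighborhood of zero. This is the property that the $\lambda$-truncation test is used to verify in [1]. A flat remainder does not change a $\lambda$-truncation, so the hypotheses of [1, Theorem 1] imply assertion (a) below.

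**Theorem 2.** *Let $h$ be of class $C^\infty$ and $h(0)=0$. The following assertions are equivalent.*

(a) *Every continuous mapping $\widetilde h$ with flat difference $\widetilde h-h$ is open at zero.*

(b) *There exist $N$ and $k$ with the following property. For every continuous mapping $\widetilde F(x,\sigma)=h(x)-\sigma+O((|x|+|\sigma|)^N)$ and all small $\sigma$, the equation $\widetilde F(x,\sigma)=0$ has a solution with $|x|\le|\sigma|^{1/k}$.*

**Proof of Theorem 2.** Clearly (b) implies (a), and (3) implies (b) as in Step 1. Suppose that (3) fails for all $k,\nu$. Keep the notation of Steps 3 and 4, where now $X_j=B_{t_j}$, and put

$$\widetilde h=h_\infty+\sum_jH_j\circ\Pi_j.$$

The series converges uniformly. Its $j$th term vanishes outside $E_j=\{x\in B:|h_j(x)-\sigma_j|<\varepsilon_j\}$. On $E_j$ we have $s_j/2\le|h_j(x)|\le L|x|$. So this term vanishes near zero and is bounded by $2(2L|x|)^{j+1}$. Hence $\widetilde h-h$ is flat.

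If $|h_j(x)|\ge s_j/4$, then $\Pi_j(x)$ is fixed by $\Psi_j$ and belongs to $A_{j+1}$, so $h_\infty(x)=h_j(x)$. By (6), the same conclusion holds if $|h_\infty(x)|\ge s_j/2$. Therefore

$$E_j=\{x\in B:|h_\infty(x)-\sigma_j|<\varepsilon_j\}.$$

The closed balls of radii $\varepsilon_j$ about the points $\sigma_j$ are disjoint, and hence so are the sets $E_j$. On $E_j$ we have $|\widetilde h-\sigma_j|=\varepsilon_j$. Outside all these sets, $\widetilde h=h_\infty$. Thus $\widetilde h(B)$ contains none of the points $\sigma_j$, and (a) fails. ∎

The following examples show that the remainders in (a) and the infinite smoothness are both needed.

*Example 1.* Let $h(x)=(x_1^2-x_2^2,\ x_1x_2^2)$. The equation $h(x)=(u,v)$ reduces to $x_1(x_1^2-u)=v$ with $x_1^2\ge u$. It has a solution with $|x_1|\le|u|^{1/2}+|v|^{1/3}$, so $h$ is open at zero with a Hölder estimate. Add $x_1^{2N+1}$ to the second component. This component then vanishes only for $x_1=0$, and the values $(u,0)$ with $u>0$ are omitted. Thus openness of $h$ alone does not make any Taylor polynomial sufficient.

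*Example 2.* Fix a positive integer $q$. Let $\psi$ be a $C^\infty$ function supported in $(1,2)$ with range $[-1,1]$. Put $a_1=1/4$, $a_{j+1}=a_j^{j+1}$ and

$$h(x)=\sum_ja_j^{q+1}\psi(x/a_j).$$

Then $h\in C^q$. Every continuous $\widetilde h=h+O(|x|^{q+2})$ takes both signs in each neighborhood of zero, so it is open at zero. However, every solution of $h(x)=2a_{j+1}^{q+1}$ exceeds $a_j$, which rules out any Hölder estimate. Thus Theorem 2 fails for every finite order of smoothness.

## 5. THE INDEX OF SENSITIVITY

We now determine how far the solutions can move. For a formal Puiseux series $a(s)=\sum_{i\ge i_0}a_is^{i/q}$, let $[a]_M$ be the sum of its terms with exponents at most $M$. We say that $a$ is the *asymptotic expansion* of a function $g$ if $g(s)=[a]_M(s)+O(s^M)$ as $s\to0+$ for every $M$.

**Theorem 3.** *Let the equivalent conditions of Theorem 1 hold. Then there is a formal Puiseux series $\mathcal M(s)=\sum_{i\ge1}a_is^{i/q}$ with the following properties.*

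(i) *For every positive integer $M$ there exists $N$ such that, for every $\widetilde\Phi\in\mathcal E_N$,*

$$\mu(s)\le[\mathcal M]_M(s)+2s^M\quad\textit{for all small }s.$$

(ii) *For some $\widetilde\Phi\in\mathcal E_\infty$, the series $\mathcal M$ is the asymptotic expansion of $\mu$.*

Suppose that $\mathcal M\ne0$ has leading term $cs^\alpha$. Then, for all large $N$, we have $\limsup_{s\to0}s^{-\alpha}\mu(s)\le c$ throughout $\mathcal E_N$, and equality is attained. So the best exponent $\alpha$ is rational, and both $\alpha$ and $c$ are determined by one Taylor polynomial. If $\mathcal M=0$, every exponent is guaranteed by a Taylor polynomial of sufficiently high degree.

To handle divergent Taylor series, we work in the real closed field $K$ of formal Puiseux series in a positive infinitesimal $\tau$. Every positive element of $K$ exceeds some power of $\tau$. A real formal power series in $r$ variables defines a continuous function on $[-\tau,\tau]^r\subset K^r$. We mark the function defined by a Taylor series with a hat. It differs from the Taylor polynomial of degree $N$ by less than $\tau^N$. We use the following known facts.

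**(F1)** The ordered field $K$ with all these functions is o-minimal (Lipshitz and Robinson [15]). The word *definable* refers to this structure. Consequently, cell decomposition (also of class $C^1$), definable choice and Hardt's theorem hold. Nonempty bounded definable subsets of $K$ have suprema and infima, and continuous definable functions attain their extrema on closed bounded definable sets [14].

**(F2)** Closed definable subsets have the definable homotopy extension property. Moreover, let $A\subset X$ be closed bounded semialgebraic sets over $K$. If a continuous semialgebraic mapping of $A$ into a sphere has a continuous definable extension to $X$, then it has a continuous semialgebraic one (Baro and Otero [16]).

**(F3)** A semialgebraic condition on $t$ with real coefficients either holds for all small $t>0$ or fails for all of them. The first case occurs exactly when it holds in $K$ for $t=\tau$ (the Tarski–Seidenberg principle).

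Over $K$, the relation $\rho(G,X)<\varepsilon$ means that some continuous definable mapping without zeros differs from $G$ by less than $\varepsilon$ on $X$. Lemma 1 and its proof remain valid for closed bounded definable $X$ and continuous definable mappings.

**Lemma 3.** *Let $X_z$ be a definable family of closed bounded sets, and let $G_z(x)$ be definable and jointly continuous. Then the set of pairs $(z,\varepsilon)$ with $\varepsilon>0$ and $\rho(G_z,X_z)<\varepsilon$ is definable. If the family is semialgebraic with real coefficients, then this set is given by one and the same semialgebraic condition over $\mathbb R$ and over $K$.*

**Proof of Lemma 3.** Split the space of pairs $(z,\varepsilon)$ into cells over which the pairs $(X_z,\ X_z\cap\{|G_z|\ge\varepsilon\})$ are trivial. Along a definable path in a cell, the mappings $G_z/|G_z|$ become a homotopy on a fixed closed subset of a fixed set. By homotopy extension and Lemma 1, the validity of $\rho(G_z,X_z)<\varepsilon$ is constant on the cell. This proves the first assertion.

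In the semialgebraic case, choose the cells and trivializations over $\mathbb R$. They also serve over $K$, so it suffices to compare the two relations at one real point of each cell. A real continuous approximation without zeros can be taken polynomial, and then it works over $K$. Conversely, a definable extension as in Lemma 1 can be taken semialgebraic by (F2). The Tarski–Seidenberg principle, applied to the coefficients of its description, gives an extension over $\mathbb R$. ∎

**Proof of Theorem 3.** Fix an integer $k>1/\beta$, with $\beta$ from Theorem 1(c). For large $N$ and $\widetilde\Phi\in\mathcal E_N$, all solutions with $|\sigma|=t^k$ lie in $B_t$ when $t$ is small.

*Step 1: candidates for a solution.* Let $|\sigma|=t^k$. Call $x\in B_t$ an *$\varepsilon$-candidate* at $\sigma$ if

$$|F(x,\sigma)|<\varepsilon,\qquad w(x,\sigma)<\varepsilon,\qquad \rho(F(\cdot,\sigma),Y)<\varepsilon,$$

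where

$$Y=\{y\in X(t,\sigma,\varepsilon):f(y,\sigma)\le f(x,\sigma)-\varepsilon\}.$$

Let $D_\Phi(t,\varepsilon)$ be the supremum of $|x|$ over all such $\sigma$ and $x$, with $\sup\varnothing=0$. These definitions make sense for any continuous real data, and for continuous definable data over $K$.

A solution lying in $B_t$ is an $\varepsilon$-candidate for every $\varepsilon>0$, since $F(\cdot,\sigma)$ has no zeros on $Y$. Further, let the data $\Phi$ and $\Phi'$ differ by at most $\delta$ for $x\in B_t$, $|\sigma|=t^k$, and let $\varepsilon'\ge\varepsilon+2\delta$. The set $Y$ for $(\Phi',\varepsilon')$ is contained in the set $Y$ for $(\Phi,\varepsilon)$. Hence an $\varepsilon$-candidate for $\Phi$ is an $\varepsilon'$-candidate for $\Phi'$, and

$$D_\Phi(t,\varepsilon)\le D_{\Phi'}(t,\varepsilon').\tag{9}$$

*Step 2: the series.* By Lemma 3 and (9), the function $\varepsilon\mapsto D_{\widehat\Phi}(\tau,\varepsilon)$ is definable and nondecreasing. Let $D_*\in[0,\tau]$ be its infimum over $\varepsilon>0$, and define $\mathcal M$ by $\mathcal M(\tau^k)=D_*$. We claim that for every $M$ there exists $\nu(M)$ such that, for each integer $\nu\ge\nu(M)$,

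$$|D_\Phi(t,t^\nu)-[D_*]_M(t)|\le2t^M\quad\text{for all small }t>0.\tag{10}$$

For large $\nu$ we have $D_{\widehat\Phi}(\tau,\tau^{\nu-2})\le D_*+\tau^M$. Let $P$ consist of the Taylor polynomials of $\Phi$ of degree $\nu+2$. By (9),

$$D_*\le D_P(\tau,\tau^{\nu+1}),\qquad D_P(\tau,\tau^{\nu-1})\le D_*+\tau^M.$$

Replace $D_*$ by $[D_*]_M$, with an error less than $\tau^M$. By Lemma 3 and (F3), the resulting inequalities hold with $\tau$ replaced by any small real $t>0$. Finally, (9) over $\mathbb R$ places $D_\Phi(t,t^\nu)$ between $D_P(t,t^{\nu+1})$ and $D_P(t,t^{\nu-1})$. This proves (10).

Let $\nu=\nu(kM)$, and let $N>\nu$ be large. By Step 1, for small $t$ every solution for $\widetilde\Phi\in\mathcal E_N$ with $|\sigma|=t^k$ is a $t^\nu$-candidate for $\Phi$. So (10) gives the bound in (i) for solutions with $|\sigma|=s$. Since $\mathcal M\ge0$, this bound increases with small $s$, and (i) follows.

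*Step 3: candidates can be made solutions.* Let $x$ be an $\varepsilon$-candidate at $\sigma$. We omit $\sigma$ from the notation. Since $x\notin Y$, the Tietze theorem gives a continuous $H$ with $|H|\le\varepsilon$ such that $F+H$ vanishes at $x$ and has no zeros on $Y$. Take a bump $\theta$ at $x$ supported in $\{f>f(x)-\varepsilon\}$. Consider the data

$$\max\big\{f,\min\{f+\varepsilon,f(x)\}\big\},\qquad F+H,\qquad \varphi_i+\varepsilon(1-2\theta).$$

They differ from $\Phi$ by at most $\varepsilon$, and $x$ is feasible for them. A feasible point $y\in B_t$ with $f(y)\le f(x)-\varepsilon$ would belong to $Y$, which is impossible. Wherever $f>f(x)-\varepsilon$, the new objective is at least its value $f(x)$ at $x$. Thus $x$ is a minimizer in $B_t$.

*Step 4: proof of* (ii). For large $j$ put $s_j=1/\ln j$ and $t_j=s_j^{1/k}$. Choose integers $M_j\to\infty$ and put $\nu_j=\max\{\nu(M_j),M_j\}$. If $M_j$ grows slowly enough, then (10) holds for $(M,\nu,t)=(M_j,\nu_j,t_j)$, and

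$$\big|[D_*]_{M_j}(t_j)-[D_*]_M(t_j)\big|\le t_j^M\quad\text{for all integers }M\le M_j.$$

Candidates exist, because the solutions for $\Phi$ are candidates. Choose a $t_j^{\nu_j}$-candidate $x_j$, at some $\sigma_j$ with $|\sigma_j|=s_j$, such that $|x_j|\ge[D_*]_{M_j}(t_j)-3t_j^{M_j}$.

Multiply the corresponding remainders from Step 3 by bumps at $\sigma_j$ with disjoint supports in the balls $|\sigma-\sigma_j|\le s_j/2$, and add them to $\Phi$. Since $\nu_j\to\infty$, we obtain data $\widetilde\Phi\in\mathcal E_\infty$. For large $j$, their solutions at $\sigma_j$ lie in $B_{t_j}$, so $x_j$ is one of them. Hence, for every $M$,

$$\mu(s_j)\ge[\mathcal M]_M(s_j)-4s_j^M\quad\text{for all large }j.$$

The function $\mu$ is monotone, and $s_j-s_{j+1}=O(s_j^r)$ for every $r$. Therefore $\mu(s)\ge[\mathcal M]_M(s)-O(s^M)$ for all small $s$. Together with (i), this proves (ii). ∎

## 6. ALMOST ALL RAYS AND λ-TRUNCATIONS

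Again let $I$ be empty and $F(x,\sigma)=h(x)-\sigma$. We now consider the given smooth problem itself, without remainders, along the rays $\sigma=sd$, $s>0$.

Recall the terminology of [1, 4]. Let $\lambda$ be a vector of positive weights and $T(0)=0$. A polynomial mapping $P$ is a *$\lambda$-truncation* of $T$ if two conditions hold for each $i$. First, $P_i\ne0$ is quasi-homogeneous of some weighted degree $\alpha_i>0$. Second, near zero $|T_i-P_i|$ is bounded by a constant times a finite sum of monomials in the absolute values of the variables, each of weighted degree greater than $\alpha_i$. The truncation is *regular* in a direction $z$ if $P(z)=0$ and $P'(z)$ is surjective.

**Theorem 4.** *Let $f$ and $h$ be of class $C^\infty$, with $h(0)=0$. There is a set $Z\subset\mathbb R^m$ of measure zero, depending only on the Taylor series of $h$, such that for $d\notin Z$ the following assertions are equivalent.*

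(a) *For some $\beta>0$, the equation $h(x)=sd$ has a solution with $|x|\le s^\beta$ for a sequence of values $s\to0+$.*

(b) *For some $\beta>0$, this is true for all small $s>0$.*

(c) *We have $n\ge m$, and there exist positive integers $q,b$, a polynomial curve $\gamma(\xi)$ with $\gamma(0)=0$, and polynomial matrices $U(\xi),V(\xi)$ invertible at zero, such that*

$$T(\xi,y)=U(\xi)\big(h(\gamma(\xi)+V(\xi)y)-\xi^qd\big)$$

*has a $\lambda$-truncation of the form $(\xi^{e_1}y_1,\dots,\xi^{e_m}y_m)$ for $\lambda=(1,b,\dots,b)$. This truncation is regular in the direction $(1,0)$.*

*Moreover, let $d\notin Z$, and suppose that for some $\beta>0$ and all small $s>0$ problem* (1) *with $\sigma=sd$ has a solution with $|x|\le s^\beta$. Then its optimal value $v(s)$ has an asymptotic Puiseux expansion, which depends only on $d$ and the Taylor series of $f$ and $h$.*

**Proof of Theorem 4.** *Step 1: the exceptional set.* For a positive integer $k$, let $\Gamma_k$ consist of all $d\in K^m$ such that $\widehat h(x)=\tau^kd$ for some $x\in B_\tau$ with $\operatorname{rank}\widehat h'(x)<m$. This definable set has empty interior. Indeed, otherwise such a point $x(d)$ could be chosen of class $C^1$ on a box, and differentiation would show that $\widehat h'(x(d))$ is surjective. So $\Gamma_k$ is a union of finitely many, say $c$, cells that are not open. In each of them, some coordinate is a function of the preceding ones.

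The set $Z_k=\Gamma_k\cap\mathbb R^m$ is Borel. Indeed, $d\in Z_k$ means that

$$|\widehat h(x)-\tau^kd|^2+\det\big(\widehat h'(x)\widehat h'(x)^{\mathsf T}\big)$$

has minimum zero on $B_\tau$. Equivalently, for every $N$ the same minimum for the Taylor polynomial of degree $N+1$ is at most $\tau^N$. By (F3), each of these conditions is semialgebraic in $d$.

Choose $J$ values for each coordinate, independently and uniformly in an interval. The resulting grid has at most $cJ^{m-1}$ points in $Z_k$. Taking expectations, we see that the relative measure of $Z_k$ in the corresponding cube is at most $c/J$. Since $J$ is arbitrary, $Z=\bigcup_kZ_k$ has measure zero. Fix $d\notin Z$.

*Step 2:* (a) *implies* (c). Take $k>1/\beta$, and let $P$ be the Taylor polynomial of $h$ of degree $N$. By (a), $\min_{B_t}|P-t^kd|\le t^N$ for arbitrarily small $t>0$. By (F3), $\min_{B_\tau}|\widehat h-\tau^kd|\le2\tau^N$. As $N$ is arbitrary, there exists $x_*\in B_\tau$ with $\widehat h(x_*)=\tau^kd$.

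Write $x_*=\widehat\gamma(\xi)$, where $\xi$ is a root of $\tau$ and $\widehat\gamma$ is a power series without constant term. Then $\tau^k=\xi^q$ for some $q$. The matrix $\widehat h'(\widehat\gamma)$ has rank $m$, because $d\notin Z$. Its Smith normal form over $\mathbb R[[\xi]]$ is

$$\widehat U\,\widehat h'(\widehat\gamma)\,\widehat V=\big(\operatorname{diag}(\xi^{e_1},\dots,\xi^{e_m})\ \ 0\big),$$

with $\widehat U,\widehat V$ invertible. Take any integer $b>\max_ie_i$, and let $\gamma,U,V$ be the partial sums of these series up to degree $2b$. By Taylor's formula,

$$T_i(\xi,y)=\xi^{e_i}y_i+O(|\xi|^{2b}+|y|^2).$$

Since $e_i+b<2b$, this proves (c).

*Step 3:* (c) *implies* (b). We use a rescaling familiar from Tougeron's implicit function theorem [17]. Put $y=(\xi^bu,0)$, where $u$ lies in the unit ball of $\mathbb R^m$. Then $\xi^{-e_i-b}T_i=u_i+o(1)$ uniformly as $\xi\to0+$. By Brouwer's theorem, $T$ has a zero of this form for every small $\xi>0$. Thus

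$$h(x)=\xi^qd\quad\text{for some }x=\gamma(\xi)+O(\xi^b).\tag{11}$$

This gives (b) for any $\beta<1/q$. Obviously (b) implies (a).

*Step 4: the optimal value.* Take $k>1/\beta$. By Step 2 and (F1), the minimum

$$v_*=\min\{\widehat f(x,\tau^kd):\ x\in B_\tau,\ \widehat h(x)=\tau^kd\}\in K$$

exists. Apply Steps 2 and 3 to a minimizer $x_*$, with $b$ arbitrarily large. Then (11) gives $v(t^k)\le[v_*]_M(t)+O(t^M)$ for every $M$.

On the closed bounded set $\{x\in B_\tau:\widehat f(x,\tau^kd)\le v_*-\tau^M\}$, the function $|\widehat h-\tau^kd|$ is positive. Hence it is at least $\tau^\nu$ there, for some $\nu$. Let $P$ and $Q$ be Taylor polynomials of $h$ and $f$ of sufficiently high degree. Then

$$x\in B_\tau,\quad|P(x)-\tau^kd|\le\tau^{\nu+1}\quad\Longrightarrow\quad Q(x,\tau^kd)\ge[v_*]_M-3\tau^M.$$

By (F3), this implication holds for small real $t>0$. Apply it to a solution of problem (1) lying in $B_t$. We get $v(t^k)\ge[v_*]_M(t)-4t^M$. So $v_*$, with $\tau=s^{1/k}$, is the asymptotic expansion of $v$. Any sufficiently large $k$ may be used, and therefore the expansion depends only on $d$ and the Taylor series. ∎

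The exceptional set cannot be dropped.

*Example 3.* Let $\psi(u)=e^{-1/u^2}\sin(1/u)$ with $\psi(0)=0$, and put

$$f=x_2^2,\qquad h(x)=\big(x_1,\ (x_2-x_1)(x_2^2+\psi(x_1))\big),\qquad d=(1,0).$$

For small $s>0$, the feasible set at $\sigma=sd$ is nonempty and lies in $B_{2s}$. We have $v(s)=s^2$ when $\psi(s)>0$, and $v(s)=-\psi(s)$ when $\psi(s)\le0$. Both cases occur arbitrarily close to zero, so $v$ has no asymptotic Puiseux expansion.

## REFERENCES

1. Arutyunov, A.V., Zhukovskiy, S.E., and Tsarkov, K.A., Stability of Solutions to Extremal Problems with Constraints Based on λ-Truncations, *Autom. Remote Control*, 2024, vol. 85, no. 2, pp. 99–112.
2. Bonnans, J.F. and Shapiro, A., *Perturbation Analysis of Optimization Problems*, New York: Springer, 2000.
3. Arutyunov, A.V. and Izmailov, A.F., The Sensitivity Theory for Abnormal Optimization Problems with Equality Constraints, *Comput. Math. Math. Phys.*, 2003, vol. 43, no. 2, pp. 178–193.
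4. Arutyunov, A.V., Existence of Real Solutions of Nonlinear Equations without A Priori Normality Assumptions, *Math. Notes*, 2021, vol. 109, no. 1, pp. 3–14.
5. Sussmann, H.J., High-Order Open Mapping Theorems, in *Directions in Mathematical Systems Theory and Optimization*, Berlin: Springer, 2003.
6. Arutyunov, A.V. and Zhukovskiy, S.E., Stability of Real Solutions to Nonlinear Equations and Its Applications, *Tr. Mat. Inst. Steklova*, 2023, vol. 323, pp. 5–16.
7. Roubal, T., Anisotropic Higher-Order Semiregularity of Degenerate Generalized Equations, 2026, arXiv:2607.29114.
8. Lee, J.H. and Pham, T.-S., Openness, Hölder Metric Regularity and Hölder Continuity Properties of Semialgebraic Set-Valued Maps, 2020, arXiv:2004.02188.
9. Hamada, N., Hayano, K., and Teramoto, H., Characterization of Generic Parameter Families of Constraint Mappings in Optimization, 2024, arXiv:2407.12333.
10. Kuo, T.-C., Characterizations of v-Sufficiency of Jets, *Topology*, 1972, vol. 11, pp. 115–131.
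11. Wall, C.T.C., Finite Determinacy of Smooth Map-Germs, *Bull. London Math. Soc.*, 1981, vol. 13, pp. 481–539.
12. Franek, P. and Krčál, M., Robust Satisfiability of Systems of Equations, *J. ACM*, 2015, vol. 62, no. 4; arXiv:1402.0858.
13. Hardt, R.M., Semi-Algebraic Local-Triviality in Semi-Algebraic Mappings, *Amer. J. Math.*, 1980, vol. 102, pp. 291–302.
14. van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge: Cambridge Univ. Press, 1998.
15. Lipshitz, L. and Robinson, Z., Overconvergent Real Closed Quantifier Elimination, *Bull. London Math. Soc.*, 2006, vol. 38, pp. 897–906.
16. Baro, E. and Otero, M., On O-minimal Homotopy Groups, *Quart. J. Math.*, 2010, vol. 61, pp. 275–289.
17. Tougeron, J.-C., *Idéaux de fonctions différentiables*, Berlin: Springer, 1972.
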